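\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{The Kaplan--Yorke Dimension is the Threshold for Causal Embedding in Nonlinear Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a contracting recurrent network, fed sequentially with observations of a chaotic system, has an exact readout. Let $D$ be the Kaplan--Yorke dimension of the joint Lyapunov spectrum of the system and the network, and let the readout see $M$ variables. For almost every observation these variables have dimension $\min\{M,D\}$. If $M>D$ they almost surely determine the underlying state, and for scalar input its whole left-infinite history. If $M<D$, no measurable readout is exact. The system need not be invertible. Its own invariant measure is assumed to obey the Kaplan--Yorke formula, as absolutely continuous measures and SRB measures of surface diffeomorphisms do.
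\end{abstract}

\section{Introduction}

Recovering a deterministic system from a record of measurements is an old problem of the physical sciences. Any method for it first compresses the past of the record into finitely many variables, and then fits a function of these variables to the next measurement. Reservoir computing \cite{JH} does the compression with a fixed recurrent network and is very successful on chaotic data. However, no training can give an exact model if the function being fitted does not exist.

In the usual setting an unknown map $S:W\to W$ produces an orbit $w_{j+1}=S(w_j)$, and only the values $u_j=\theta(w_j)$ of an observation $\theta$ are recorded. For delay coordinates the question of existence is well understood. For a typical $\theta$ they determine every state once their number exceeds twice the dimension \cite{Takens,SYC}. They determine almost every state once their number exceeds the dimension of the invariant measure \cite{BGS1}, and fewer delays do not suffice in general \cite{BGS2}.

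A reservoir replaces the delay vector by the state of a driven system $x_{j+1}=g(u_j,x_j)$. Manjunath, de Clercq and Steynberg \cite{MCS} call the existence of an exact readout \emph{learnability}, and point out that it is unknown for a general recurrent network. They show that a pair of successive states represents the entire left-infinite orbit, which they call a \emph{causal embedding}, provided that each input already contains the full state and the underlying map is a homeomorphism. For non-invertible maps they obtain a semi-conjugacy, and they leave open the case of observations fed one at a time. Sufficient conditions for an embedding are known for linear reservoirs \cite{GHO} and for generic reservoir maps \cite{Hart}; see also \cite{HHD}. These results need $x_j$ to be a differentiable function of $w_j$, which in general requires the reservoir to forget quickly. Reservoirs used in practice often forget slowly.

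Slow forgetting changes the geometry. Badii et al.\ \cite{Badii} observed that a recursive filter raises the dimension of a chaotic signal, and predicted the new dimension from the Kaplan--Yorke conjecture \cite{FKYY}. The same formula is used numerically for reservoirs \cite{Carroll}. It is always an upper bound \cite{Led}. Equality has been proved for particular systems with affine contraction, such as scalar filters over toral and circle maps and coupled baker's maps (e.g., \cite{KMY,Tsujii,GH}), and for systems with independent random perturbations \cite{LY,JPS}. For nonlinear contractions with several different rates, the closest result we know is \cite{FS}. It concerns iterated function systems and assumes a transversality condition that has been verified for special classes, such as triangular or conformal maps.

We prove the formula for nonlinear reservoirs and show that it decides learnability. Suppose that the invariant measure of $S$ obeys the Kaplan--Yorke formula, and list the Lyapunov exponents of $S$ together with those of the reservoir. Our results say that for almost every observation,
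\begin{quote}
\emph{the state of a reservoir with $N$ neurons has an exact readout if the $N$ largest exponents have negative sum, and has none if they have positive sum.}
\end{quote}
In the first case the state almost surely represents the whole left-infinite orbit. We obtain the corresponding threshold for the pair of states used in \cite{MCS}. The input may be scalar. We assume no uniform hyperbolicity of $S$, no conformality or domination for $g$, and no relation between their rates.

The main idea is that a smooth observation of a chaotic orbit can imitate independent noise. During $n$ steps such an orbit stays at distance $e^{-o(n)}$ from itself. Hence a few chosen inputs can be altered, leaving the others untouched, by a smooth perturbation of $\theta$ of amplitude $e^{-o(n)}$, and factors of this size do not affect dimensions. The model with truly independent perturbations is that of \cite{JPS}, and perturbing an orbit at selected points is in the spirit of \cite{KH}. We pass from estimates on pairs of orbits to dimensions and conditional measures by the classical methods of projection theory \cite{Mattila}.

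\section{Realizing a Controllability Condition with Reservoir Computers}
\label{Sec_Setting}

Let $U\subset\R^p$ and $X\subset\R^N$ be compact convex sets with nonempty interior, and let $g:U\times X\to X$ be real-analytic on a neighborhood of $U\times X$. We assume throughout:
\begin{itemize}
\item[(G1)] $\|D_xg\|\le\gamma<1$ on $U\times X$.
\item[(G2)] Each $g(u,\cdot)$ is injective on $X$, and $\det D_xg\neq0$.
\item[(G3)] For some $u_*\in U$, the matrices $P=D_xg$ and $Q=D_ug$ at the fixed point of $g(u_*,\cdot)$ satisfy Kalman's condition $\operatorname{rank}(Q,PQ,\ldots,P^{N-1}Q)=N$.
\end{itemize}
By (G1) every bi-infinite input $\{u_j\}$ has exactly one solution $\{x_j\}$. We fix an integer $K$ with $\gamma^K\le e^{-1}$. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise they do not depend on the parameters $\eps,n,n_0$ used below.

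{\bf Example of a reservoir.} Consider the recurrent neural network
\begin{equation}\label{eq_RNN}
g(u,x)=(1-a)x+a\tanh(Au+Bx),\qquad X=[-1,1]^N,\quad 0\in U,
\end{equation}
with $\|B\|<1$. Then (G1) holds. Condition (G2) holds if $0<a\le 1/2$, or if $a=1$ and $B$ is invertible. Condition (G3) holds at $u_*=0$ if $(A,BA,\ldots,B^{N-1}A)$ has rank $N$. This is true for almost all weights, also when $p=1$.

Let $g_L(\mathbf u,x)$ be the state reached from $x$ under a word $\mathbf u\in U^L$, and put
\[
J(\mathbf u,x)=\det\big(D_{\mathbf u}g_L\,(D_{\mathbf u}g_L)^{T}\big).
\]
Under the constant input $u_*$ all states converge uniformly to the fixed point. So by (G3) we can fix $L$ such that $J(\cdot,x)\not\equiv0$ for every $x\in X$. By analyticity, at each point of $U^L\times X$ some directional derivative of $J$ in $\mathbf u$, of finite order, is nonzero. Compactness and the one-variable sublevel set estimate then give
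\begin{equation}\label{eq_sublevel}
\vol\{\mathbf u\in U^L:J(\mathbf u,x)\le\eta\}\le C\eta^{c}\qquad(x\in X,\ \eta>0).
\end{equation}

{\bf The underlying system.} Let $W$ be a smooth $d$-dimensional submanifold of $\R^{d'}$ and $S:W\to W$ a $C^2$ map, not necessarily invertible. Let $\mu$ be an ergodic probability measure with compact support and positive entropy, such that $\log|\det DS|\in L^1(\mu)$. Its Lyapunov exponents $\chi_1\ge\cdots\ge\chi_d$ are finite, and $\chi_1>0$ by Ruelle's inequality. Let $\Lambda\ge2$ be a Lipschitz constant of $S$ near $\supp\mu$.

We identify the inverse-limit space with the compact space $\Omega$ of orbits $\omega=(w_j)_{j\in\mathbb Z}$ in $\supp\mu$. It carries the shift $\sigma$ and the invariant lift $\hmu$ of $\mu$. Given $\theta$, an orbit $\omega$ yields inputs $u_j=\theta(w_j)$ and states $x_j$. Primes refer to a second orbit $\omega'$.

{\bf Almost every observation.} Fix an integer $s\ge2$ and any $C^s$ map $\theta_0:\R^{d'}\to\R^p$ that sends $\supp\mu$ into the interior of $U$. Let $\beta$ be a smooth function equal to $1$ on $[-2,2]^{d'}$ and supported in $[-3,3]^{d'}$. For a level $m\ge1$ and $z\in\mathbb Z^{d'}$, define a \emph{constant bump} and $d'$ \emph{linear bumps} by
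\[
\beta_{m,z,0}(w)=\beta(2^mw-z),\qquad \beta_{m,z,l}(w)=(2^mw-z)_l\,\beta(2^mw-z)\quad(1\le l\le d').
\]
We keep only those whose support meets $\supp\mu$, and set
\begin{equation}\label{eq_theta}
\theta=\theta_0+\kappa\sum_{m,z,l}2^{-(s+1)m}\,\tau_{m,z,l}\,\beta_{m,z,l}.
\end{equation}
The coefficients $\tau_{m,z,l}$ are independent and uniform on $[-1,1]^p$. The series converges in $C^s$, and $\kappa>0$ is any number so small that $\theta(\supp\mu)\subset U$ always. We write $(\Theta,\PP)$ for the compact probability space of coefficients, and ``almost every $\theta$'' refers to $\PP$. Since $\theta_0$ is arbitrary, this is genericity in the sense of prevalence \cite{HSY}. In particular our conclusions hold for a $C^s$-dense set of observations.

If $\theta$ is moved in a direction $\phi$ with $\sup|\phi|\le C$, then differentiating $x_{j+1}=g(u_j,x_j)$ twice and using (G1) gives
\begin{equation}\label{eq_fading}
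|\partial_\phi x_j|+|\partial_\phi^2x_j|\le C\sum_{i\ge1}i\gamma^i|\phi(w_{j-i})|.
\end{equation}
For large $n$ and $j\ge-Kn-L$, the times before $-5Kn$ contribute at most $e^{-3n}$ to this bound.

{\bf Readouts.} The variables available to the readout are
\[
Y=x_0\quad\text{with } M=N,\qquad\text{or}\qquad Y=(x_0,u_0)\quad\text{with } M=N+p.
\]
The first choice is customary. The second is equivalent to the pair $(x_0,x_1)$ of \cite{MCS} whenever $g$ is SI-invertible, that is, injective in $u$. We say that $Y$ \emph{determines} a quantity if that quantity is $\hmu$-almost surely a Borel function of $Y$. An \emph{exact readout} exists if $Y$ determines the next input, which is $u_0$ in the first case and $u_1$ in the second. Then $Y$ determines $Y\circ\sigma$, and hence all future inputs.

{\bf The Kaplan--Yorke dimension.} Let $\lambda_1\ge\cdots\ge\lambda_N$ be the Lyapunov exponents of the matrices $D_xg(u_j,x_j)$. They depend on $\theta$, are uniformly bounded, and are at most $-1/K$. The coupled map $F_\theta(w,x)=(Sw,g(\theta(w),x))$ has a block triangular derivative, so its exponents are the $\chi_i$ together with the $\lambda_i$. For $t\ge0$ put
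\[
\psi_S(t)=\sum_{i=1}^d(1+\chi_it)^+,\qquad \psi_g(t)=\sum_{i=1}^N(1+\lambda_it)^+,
\]
and define
\begin{equation}\label{eq_D}
D_\mu=\min_{t\ge0}\psi_S(t),\qquad D=D(\theta)=\min_{t\ge0}\big(\psi_S(t)+\psi_g(t)\big).
\end{equation}
These are the usual Kaplan--Yorke dimensions of $S$ and $F_\theta$. Indeed, let $\Sigma_j$ be the sum of the $j$ largest exponents of $F_\theta$, so that $\psi_S(t)+\psi_g(t)=\max_j(j+t\Sigma_j)$. If $j$ is the last index with $\Sigma_j\ge0$, then $D=j+\Sigma_j/(\Sigma_j-\Sigma_{j+1})$ when $j<N+d$, and $D=N+d$ otherwise. For $M<N+d$ it follows that
\begin{equation}\label{eq_sign}
M>D\iff\Sigma_M<0,\qquad M<D\iff\Sigma_M>0.
\end{equation}
A measure $\nu$ has \emph{exact dimension} $\delta$ if $\log\nu(B(y,r))/\log r\to\delta$ as $r\to0$, for $\nu$-almost every $y$. Where indicated, we assume
\begin{itemize}
\item[(KY)] $\mu$ has exact dimension $D_\mu$.
\end{itemize}
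This holds if $\mu$ is absolutely continuous on $W$. It also holds for SRB measures of surface diffeomorphisms, by Young's formula $\dim\mu=h_\mu(1/\chi_1+1/|\chi_2|)$ \cite{Young} with entropy $h_\mu=\chi_1$.

{\bf Three tools.} The next three lemmas are of a standard kind, and we prove them in the Appendix.

\begin{Lemma}\label{Lem_Rec}
For $\hmu$-almost every $\omega$ we have $\min\{|w_i-w_j|:i\neq j,\ |i|,|j|\le n\}\ge e^{-o(n)}$. In particular the points $w_j$ are distinct.
\end{Lemma}

The second lemma applies to each of three trajectories $(z_j)$: that of $w_j$ under $S$, that of $x_j$ under the maps $g(u_j,\cdot)$, and that of $(w_j,x_j)$ under $F_\theta$. Let $\xi_1,\ldots,\xi_q$ be the corresponding exponents. The \emph{tube} $T(\omega;k,\rho,r)$ is the set of initial points $\tilde z_{-k}$ whose trajectory under the same maps satisfies $|\tilde z_j-z_j|\le\rho$ for $-k\le j\le0$ and $|\tilde z_0-z_0|\le r$.

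\begin{Lemma}\label{Lem_Tube}
Fix $\theta$, $R\ge1$ and $\eps>0$. For $\hmu$-almost every $\omega$ and all large $n$,
\[
\Big|\log\vol T(\omega;k,\rho,e^{-\ell})+\sum_{i=1}^q(\ell+\xi_ik)^+\Big|\le3q\eps n
\]
whenever $0\le k\le Rn$, $\ell\ge0$ and $e^{-2\eps n}\le\rho\le e^{-\eps n/2}$.
\end{Lemma}

\begin{Lemma}\label{Lem_Sub}
Let $\Psi$ map a box in $[-1,1]^q$ to $\R^b$, with first and second derivatives bounded by $C_0$. Let $Z_\eta$ be the set where the $b$-th singular value of $D\Psi$ is at least $\eta\in(0,1)$. Then $\vol(Z_\eta\cap\Psi^{-1}T)\le C\eta^{-q-b}\vol T$ for every Borel set $T\subset\R^b$, with $C=C(q,b,C_0)$.
\end{Lemma}

We can now show that the reservoir remains controllable along typical orbits. Put $J_j=J((u_{j-L},\ldots,u_{j-1}),x_{j-L})$. The derivative of $x_j$ in the preceding $L$ inputs has $N$-th singular value at least $cJ_j^{1/2}$.

\begin{Lemma}\label{Lem_Control}
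For $\PP\times\hmu$-almost every $(\theta,\omega)$ we have $\min_{|j|\le n}J_j\ge e^{-o(n)}$. In particular all $J_j$ are positive.
\end{Lemma}

{\bf Proof.} Fix $\omega$ as in Lemma~\ref{Lem_Rec}, numbers $0<\delta<\eps<1$, and $|j|\le n$ with $n$ large. Choose constant bumps of diameter comparable to $e^{-\delta n}$ that equal $1$ at $w_{j-L},\ldots,w_{j-1}$ respectively. Their supports contain no other $w_i$ with $|i|\le5Kn$. Freeze all other coefficients. Then $(u_{j-L},\ldots,u_{j-1})$ is uniform on a cube of side at least $e^{-C\delta n}$, while $x_{j-L}$ varies by $O(e^{-3n})$ by \eqref{eq_fading}. So \eqref{eq_sublevel} gives $\PP\{J_j\le e^{-\eps n}\}\le Ce^{C\delta n-c\eps n}$. Take $\delta$ small compared with $\eps$, sum over $j$ and $n$, and apply the Borel--Cantelli lemma. $\blacksquare$

\section{Embedding an Inverse-limit System Almost Surely}

We first treat the case in which the readout sees enough variables.

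\begin{Theorem}{\bf (Almost Sure Causal Embedding Theorem.)}\label{Thm_Embed}
For almost every $\theta$ the following hold.
\begin{itemize}
\item[(i)] If $M>D$, then $Y$ determines $w_0$. In particular an exact readout exists.
\item[(ii)] If $D<N$, or if {\rm(KY)} holds and $D<N+d$, then $(w_0,x_0)$ determines $\omega$.
\end{itemize}
When the hypotheses of both parts hold, $Y$ is injective on a subset of $\Omega$ of full measure, and the autonomous reservoir with the law of $Y$ is isomorphic to $(\Omega,\sigma,\hmu)$.
\end{Theorem}

{\bf Proof.} \emph{Step 1: the upper bound on the dimension.} This is Ledrappier's inequality \cite{Led}, and we derive the form we need. Fix $\theta$, let $t$ attain the minimum defining $D$, and put $k=\lfloor tn\rfloor$. Consider the orbits for which Lemma~\ref{Lem_Tube}, applied to $F_\theta$, holds for all $n\ge n_0$. If the points $(w_0,x_0)$ of several such orbits are $3e^{-n}$-separated, their tubes $T(\omega;k,e^{-\eps n},e^{-n})$ are disjoint. Each has volume at least $e^{-n(D+C\eps)}$, and all lie in a fixed compact set. So the points $(w_0,x_0)$ of these orbits form a set of upper box dimension at most $D+C\eps$, and the same is true of its Lipschitz images. Letting $n_0\to\infty$ and $\eps\to0$, we get
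\begin{equation}\label{eq_upper}
\limsup_{r\to0}\frac{\log\nu(B(y,r))}{\log r}\le D\quad\text{for $\nu$-almost every $y$,}
\end{equation}
where $\nu$ is the law of $(w_0,x_0)$ or the law of $Y$.

\emph{Step 2: two distinct orbits can be separated.} Let $\mathcal K\subset\Theta\times\Omega$ be a compact set on which the $w_j$ are distinct and all $J_j>0$. By Lemmas~\ref{Lem_Rec} and~\ref{Lem_Control}, an increasing sequence of such sets exhausts the measure. Let $(\theta,\omega),(\theta,\omega')\in\mathcal K$ with $\omega\neq\omega'$. We claim that the derivatives of $x_0-x_0'$ in the coefficients of \eqref{eq_theta} span $\R^N$, and that those of $Y-Y'$ span $\R^M$ if $w_0\neq w_0'$.

Write $\partial_\phi x_0=\sum_{i\ge1}c_i\phi(w_{-i})$. The matrices $c_i$ are summable. By (G2) and $J_j>0$, the columns of any $L$ consecutive $c_i$ span $\R^N$. The derivative of $Y-Y'$ is integration of $\phi$ against a finite matrix-valued atomic measure. A covector that annihilates the derivatives along all constant bumps annihilates each atom, since these bumps can shrink to any point.

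If $w_i=w'_j$, then $w_{i+t}=w'_{j+t}$ for all $t\ge0$. As the points of each orbit are distinct, $j-i$ is the same for all such coincidences. This leaves two cases.
\begin{itemize}
\item For all large $i$ the point $w_{-i}$ does not lie on $\omega'$. Then the atom of the derivative of $x_0-x_0'$ at $w_{-i}$ is $c_i$.
\item One orbit is a shift of the other, say $\omega'=\sigma^b\omega$ with $b\ge1$. Then that atom is $(I-\partial x_b/\partial x_0)c_i$, and the first factor is invertible by (G1).
\end{itemize}
In both cases the atoms with large $i$ span $\R^N$ and do not involve $u_0-u_0'$. So the $x$-component of the covector vanishes. If $w_0\ne w_0'$, the atom at $w_0$ then shows that its $u$-component vanishes too. This proves the claim.

Fix $\delta>0$ and a metric on $\Omega$. The triples $(\theta,\omega,\omega')$ above with $|w_0-w_0'|\ge\delta$ form a compact set, and the derivatives are continuous on it. So one finite set of coefficients gives a derivative with $M$-th singular value bounded below on all these triples. Freezing the other coefficients and using Lemma~\ref{Lem_Sub}, we obtain
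\begin{equation}\label{eq_far}
\PP\{\theta:(\theta,\omega),(\theta,\omega')\in\mathcal K,\ |Y-Y'|\le r\}\le C_{\mathcal K,\delta}\,r^M\qquad\text{if }|w_0-w_0'|\ge\delta.
\end{equation}
In the same way, the corresponding event for $|x_0-x_0'|\le r$ has probability at most $C_{\mathcal K,\delta}\,r^N$ if $\operatorname{dist}(\omega,\omega')\ge\delta$.

\emph{Step 3: conditional measures.} Let $\mathcal K_\theta$ be the section of $\mathcal K$ at $\theta$. By \eqref{eq_far}, Markov's inequality and the Borel--Cantelli lemma, for almost every $(\theta,\omega)\in\mathcal K$ and all large $n$,
\[
\hmu\{\omega'\in\mathcal K_\theta:|w_0-w_0'|\ge\delta,\ |Y-Y'|\le e^{-n}\}\le n^2e^{-Mn}.
\]
If $M>D$, then by \eqref{eq_upper} this is negligible compared with $\hmu\{\omega':|Y-Y'|\le e^{-n}\}$. Apply the Besicovitch differentiation theorem to the sets $O\cap\mathcal K_\theta$, with $O$ in a countable base of $\Omega$. It shows that the conditional measure of $\hmu$ given $Y(\omega)$ vanishes on $\{\omega'\in\mathcal K_\theta:|w_0-w_0'|>\delta\}$. Let $\delta\to0$ and let $\mathcal K$ increase. This proves (i).

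For (ii) we condition on $(w_0,x_0)$ and use the second estimate of Step~2. The set of $\omega'\in\mathcal K_\theta$ with $\operatorname{dist}(\omega,\omega')\ge\delta$, $|w_0-w_0'|\le e^{-n}$ and $|x_0-x_0'|\le e^{-n}$ eventually has measure at most $n^2e^{-Nn}\mu(B(w_0,e^{-n}))$. So the same argument works if $D<N$, and under (KY) it works if $D<N+D_\mu$. When $D_\mu=d$, the latter inequality is our hypothesis. When $D_\mu<d$, the function $\psi_S$ attains its minimum at some $t_0>0$, and $D\le D_\mu+\psi_g(t_0)<D_\mu+N$. The last assertion of the theorem follows by combining (i) and (ii). $\blacksquare$

For scalar input we have $M\le N+1\le N+d$. So under (KY) the condition $M>D$ alone gives the almost sure causal embedding.

\section{The Kaplan--Yorke Formula due to Slow Recurrence}

To show that $D$ is the true threshold we need the lower bound on the dimension. It depends on pairs of orbits that travel together for a long time, and compactness says nothing about such pairs. We assume (KY) in this section and the next.

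Fix a small $\eps>0$. Divide $\Theta$ into finitely many Borel pieces on which each $\lambda_i$ varies by at most $\eps$, and fix one piece. In Lemma~\ref{Lem_Pair} and its proof, $\psi_g$ and $D$ refer to a fixed member of this piece. Since $\psi_g(t)=0$ for $t\ge K$, their values for other members differ by at most $C\eps$. Let
\[
G=\{w:\mu(B(w,r))\le r^{D_\mu-\eps}\text{ for all }r\le3e^{-n_0}\}.
\]
We call $(\theta,\omega)$ \emph{regular} if $\theta$ lies in the piece and, for all $n\ge n_0$:
\begin{itemize}
\item[(R1)] $|w_i-w_j|\ge e^{-\eps n/2}$ for distinct $i,j\in[-5Kn,5Kn]$;
\item[(R2)] $J_j\ge e^{-\eps n}$ for $|j|\le Kn$, and $\|DS(w_j)^{-1}\|\le n$ for $|j|\le L$;
\item[(R3)] the estimate of Lemma~\ref{Lem_Tube} holds with $R=K$, both for $S$ and for $g$;
\item[(R4)] $w_0\in G$, and every interval of length $\eps n$ in $[-Kn,0]$ contains a $j$ with $w_j\in G$.
\end{itemize}
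By the preceding lemmas, (KY) and the ergodic theorem, the regular set increases to full measure over the piece as $n_0\to\infty$. We take $n_0$ large in terms of $\eps$. Let $\mathsf Q$ be the restriction of $\PP\times\hmu\times\hmu$ to the triples for which both $(\theta,\omega)$ and $(\theta,\omega')$ are regular.

\begin{Lemma}{\bf (Pair Estimate.)}\label{Lem_Pair}
For integers $n_0\le n\le n'$,
\begin{equation}\label{eq_pair}
\mathsf Q\big\{|w_0-w_0'|\le e^{-n},\ |Y-Y'|\le e^{-n'}\big\}\le e^{-Mn'}\sum_{j=n}^{n'}e^{-j(D-M-C\eps)}.
\end{equation}
\end{Lemma}

{\bf Proof.} We consider only orbits that satisfy the parts of (R1)--(R4) not involving $\theta$. For a pair with $|w_0-w_0'|\le e^{-n}$, define its \emph{depth} as the largest $k\le Kn$ such that
\[
|w_{-j}-w'_{-j}|\le e^{-\eps n}\qquad\text{for all }0\le j\le k.
\]
We estimate the measure of the pairs of depth $k$, and then the probability that such a pair has nearby states.

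\emph{Step 1: the measure of the pairs of depth $k$.} Let $t_0$ minimize $\psi_S$. Fix $\omega$, and let $E_k$ be the set of $\omega'$ that form a pair of depth $k$ with it. We claim that
\begin{equation}\label{eq_count}
\hmu(E_k)\le\exp\big(-n\psi_S(\max\{t_0,k/n\})+C\eps n\big).
\end{equation}
For $k\le t_0n$ this follows from $w_0\in G$. So let $k>t_0n$. By (R3), the tube $T_k=T(\omega;k,2e^{-\eps n},2e^{-n})$ of $S$ has volume at most $\exp(-n\psi_S(k/n)+C\eps n)$.

Suppose $t_0>0$, and put $\ell=k/t_0$, so that $n<\ell\le Cn$. Choose a maximal family of orbits $\omega'\in E_k$ whose points $w_0'$ are $3e^{-\ell}$-separated. Their tubes $T(\omega';k,e^{-\eps n},e^{-\ell})$ are disjoint and lie in $T_k$. Each has volume at least $\exp(-\ell D_\mu-C\eps n)$, because $\psi_S(k/\ell)=D_\mu$. So the family has at most $\vol(T_k)\exp(\ell D_\mu+C\eps n)$ members. Each ball $B(w_0',3e^{-\ell})$ has $\mu$-measure at most $\exp(-\ell D_\mu+C\eps n)$, and \eqref{eq_count} follows.

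Suppose $t_0=0$, so that $D_\mu=d$. By (R4), each $\omega'\in E_k$ has a time $k'\ge0$ in $[k-\eps n,k]$ with
\[
w'_{-k'}\in G\cap T(\omega;k',e^{-\eps n},e^{-n}).
\]
Take a maximal $r$-separated subset of this intersection, where $r=\Lambda^{-Kn}e^{-n}$. The balls of radius $r$ about its points lie in $T_{k'}$, so there are at most $Cr^{-d}\vol T_{k'}$ of them. Each has $\mu$-measure at most $r^{d-\eps}$. Summing over $k'$ gives \eqref{eq_count}.

\emph{Step 2: isolating a few inputs.} Fix a pair of depth $k$. Call the points $w_j,w_j'$ with $-5Kn\le j\le0$, and their inputs, \emph{recent}. Let $m$ be the least level whose bumps have supports of diameter at most $\Lambda^{-L}e^{-\eps n}$. Then $2^{-m}$ is comparable to $e^{-\eps n}$. We select two blocks of parameters.

The \emph{far block} is used when $k<Kn$. For $1\le i\le L$ take a constant bump of level $m$ that equals $1$ at $w'_{-k-i}$. By (R1) its support contains no other recent point of $\omega'$. Suppose it contains a recent point $w_j$ of $\omega$. If $j=-k-i$, applying $S^{i-1}$ gives $|w_{-k-1}-w'_{-k-1}|\le e^{-\eps n}$, against the maximality of $k$. If $j\neq-k-i$, applying $S^i$ gives
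\[
|w_{j+i}-w_{-k}|\le|w_{j+i}-w'_{-k}|+|w'_{-k}-w_{-k}|\le2e^{-\eps n},
\]
against (R1). Hence the coefficients $\tau'\in[-1,1]^{pL}$ of these bumps translate $(u'_{-k-L},\ldots,u'_{-k-1})$ by $\eta\tau'$ and change no other recent input. Here $\eta=\kappa2^{-(s+1)m}\ge e^{-C\eps n}$.

The \emph{near block} is available when $|w_0-w_0'|>e^{-n-1}$. Put $L'=L$ if $k\ge L$, and $L'=0$ otherwise. For $0\le i\le L'$ the points $w_{-i},w'_{-i}$ are within $e^{-\eps n}$ of each other. So Taylor's formula and (R2) give
\[
\Lambda^{-L}e^{-n-1}\le|w_{-i}-w'_{-i}|\le(Cn)^Le^{-n}.
\]
Let $l$ be a coordinate in which these two points differ most, and choose $z$ with $2^mw_{-i}-z\in[-1,1]^{d'}$. The function
\[
\beta_{m,z,l}-(2^mw_{-i}-z)_l\,\beta_{m,z,0}
\]
vanishes at $w_{-i}$, and by (R1) at every other recent point except $w'_{-i}$. Moving the coefficients in \eqref{eq_theta} by $\tau_i\in\R^p$ in this direction therefore translates $u'_{-i}$ by $\eta_i\tau_i$ and changes no other recent input. Here $\eta_i=\kappa2^{-sm}(w'_{-i}-w_{-i})_l$, so $e^{-n-C\eps n}\le|\eta_i|\le e^{-n}$. Write $\tau=(\tau_0,\ldots,\tau_{L'})$.

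All these directions involve different coefficients, and those of the near block become coordinate directions after a bounded shear. By Fubini's theorem, the probability of an event is at most $C$ times the largest volume of its slices in the variables $(\tau,\tau')$. On each slice these variables range over a product of subintervals of $[-1,1]$. By \eqref{eq_fading}, the inputs that are not recent contribute $O(e^{-3n})$ to the states used below and to their first two derivatives. In particular $x_0$ is constant on a slice up to $O(e^{-3n})$.

\emph{Step 3: the probability of nearby states.} Assume that $r=e^{-n}$, or that $r<e^{-n}$ and $|w_0-w_0'|>e^{-n-1}$. We claim that
\begin{equation}\label{eq_prob}
\PP\{\theta:(\theta,\omega),(\theta,\omega')\text{ regular},\ |Y-Y'|\le r\}\le(re^n)^M\exp\big(-n\psi_g(k/n)+C\eps n\big).
\end{equation}
If $r=e^{-n}$ we omit the near block. Let $Z$ be a nonempty slice of this event, and fix $(\tau_*,\tau'_*)\in Z$.

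We first bound the projection $Z'$ of $Z$ to the variable $\tau'$, when $k<Kn$. Let $\Psi(\tau')$ be the state $x'_{-k}$ for the parameters $(\tau_*,\tau')$. Let $H:X\to X$ be the composition of the maps $g(u'_j,\cdot)$, $-k\le j<0$, for the same parameters. By Step~2, \emph{$H$ does not depend on $\tau'$}. Changing $\tau$ moves $x_0'$ by $O(e^{-n})$, and $x_0$ is almost constant. So $\Psi(Z')$ lies in the fixed set
\[
T_*=\{x\in X:|H(x)-H(\Psi(\tau_*'))|\le Ce^{-n}\}.
\]
Put $k_1=\lceil2K\eps n\rceil$. By (G2), a composition of at most $k_1$ maps $g(u,\cdot)$ is injective and has Jacobian at least $e^{-C\eps n}$ in absolute value. If $k\le k_1$, this gives $\vol T_*\le e^{-Nn+C\eps n}$. If $k>k_1$, then by (G1) the first $k_1$ maps send $T_*$ into the tube $T(\omega';k-k_1,e^{-\eps n},Ce^{-n})$ of $g$, taken at the regular parameter $(\tau_*,\tau'_*)$. Since $\psi_g$ is nonincreasing and at most $N$, in both cases
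\[
\vol T_*\le\exp\big(-n\psi_g(k/n)+C\eps n\big).
\]
For $\tau'\in Z'$, condition (R2) holds at some $(\tau,\tau')$, and replacing $\tau$ by $\tau_*$ changes $J'_{-k}$ by $O(e^{-3n})$. So the $N$-th singular value of $D\Psi$ is at least $e^{-C\eps n}$ on $Z'$. Lemma~\ref{Lem_Sub} gives
\begin{equation}\label{eq_proj}
\vol Z'\le\exp\big(-n\psi_g(k/n)+C\eps n\big).
\end{equation}
When $k=Kn$ we have $\psi_g(k/n)=0$, and no such bound is needed. This proves \eqref{eq_prob} for $r=e^{-n}$.

Next let $r<e^{-n}$ and $k\ge L$. For fixed $\tau'$, the map $\tau\mapsto e^n(Y'-Y)$ has bounded first and second derivatives, by \eqref{eq_fading} and $|\eta_i|\le e^{-n}$. The variables $\tau_1,\ldots,\tau_L$ control $x_0'$ because $J'_0\ge e^{-\eps n}$, and $\tau_0$ controls $u_0'$. So the $M$-th singular value of its derivative is at least $e^{-C\eps n}$ on $Z$. By Lemma~\ref{Lem_Sub}, every section of $Z$ at fixed $\tau'$ has volume at most $(re^n)^Me^{C\eps n}$. With \eqref{eq_proj} this proves \eqref{eq_prob}.

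Finally let $r<e^{-n}$ and $k<L$. Consider the map
\[
(\tau,\tau')\mapsto\big(x_0'-x_0,\ e^n(u_0'-u_0)\big),
\]
without its second component if $Y=x_0$. By (R2) and (G2), $\tau'$ controls the first component, and $\tau_0$ controls the second. The $M$-th singular value is again at least $e^{-C\eps n}$ on $Z$. Lemma~\ref{Lem_Sub} gives $\vol Z\le r^N(re^n)^{M-N}e^{C\eps n}$, which implies \eqref{eq_prob} since $\psi_g\le N$.

\emph{Step 4: summation.} As $\psi_g$ is nonincreasing, $\psi_S(\max\{t_0,t\})+\psi_g(t)\ge D$ for all $t\ge0$. Multiplying \eqref{eq_count} by \eqref{eq_prob} and summing over $k\le Kn$ therefore gives the bound $(re^n)^Me^{-n(D-C\eps)}$. Use it with $r=e^{-n'}$ and with $j$ in place of $n$. For $n\le j<n'$ apply it to the pairs with $e^{-j-1}<|w_0-w_0'|\le e^{-j}$, and for $j=n'$ to those with $|w_0-w_0'|\le e^{-n'}$. The sum is \eqref{eq_pair}. $\blacksquare$

\begin{Theorem}{\bf (Kaplan--Yorke Theorem for Reservoirs.)}\label{Thm_KY}
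Assume {\rm(KY)}. For almost every $\theta$, the law of $(w_0,x_0)$ has exact dimension $D$, and the law of $Y$ has exact dimension $\min\{M,D\}$.
\end{Theorem}

{\bf Proof.} The upper bounds follow from \eqref{eq_upper} and from $Y\in\R^M$.

For the first lower bound take $Y=x_0$ and $n'=n$ in \eqref{eq_pair}. The right side is $e^{-n(D-C\eps)}$. Restrict $\hmu$ to the orbits that are regular for $\theta$. By Markov's inequality and the Borel--Cantelli lemma, for almost every $\theta$ the image of this restriction under $(w_0,x_0)$ has lower local dimension at least $D-C\eps$ almost everywhere. By the Besicovitch density theorem, a measure and an absolutely continuous part of it have the same local dimensions almost everywhere on that part. Now let $n_0\to\infty$, take all the pieces of $\Theta$, and let $\eps\to0$.

For the law of $Y$, divide $\Omega$ into finitely many sets on which $w_0$ varies by at most $e^{-n_0}$, and take $n=n_0$ in \eqref{eq_pair}. The right side is at most $n'\exp(-n'\min\{M,D-C\eps\})$. The same argument applies on each of these sets. $\blacksquare$

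\section{Loss of Learnability}

The dimension formula alone does not exclude a readout, since the graph of a measurable function can have larger dimension than its domain. We use that for $M<D$ the estimate \eqref{eq_pair} loses nothing as $n'\to\infty$.

\begin{Theorem}{\bf (Non-learnability Theorem.)}\label{Thm_No}
Assume {\rm(KY)}. For almost every $\theta$ with $M<D(\theta)$, the law of $Y$ is absolutely continuous on $\R^M$, the conditional law of $w_0$ given $Y$ almost surely has no atoms, and no exact readout exists.
\end{Theorem}

{\bf Proof.} It suffices to treat an $\eps$ and a piece of $\Theta$ for which the number $D-M-C\eps$ in \eqref{eq_pair} is positive, since countably many such pieces cover $\{\theta:D(\theta)>M\}$. For $n\ge n_0$, partition $\Omega$ according to the position of $w_0$ into finitely many sets $E$ on which $w_0$ varies by at most $e^{-n}$. Let $\nu_E$ be the image under $Y$ of $\hmu$ restricted to the regular orbits in $E$. By \eqref{eq_pair} and Fatou's lemma,
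\[
\int\sum_E\int\liminf_{n'\to\infty}e^{Mn'}\nu_E\big(B(y,e^{-n'})\big)\,d\nu_E(y)\,d\PP\ \le\ \delta_n:=\sum_{j\ge n}e^{-j(D-M-C\eps)}.
\]
A measure on $\R^M$ whose lower $M$-dimensional density is finite almost everywhere with respect to itself is absolutely continuous \cite[Theorem 2.12]{Mattila}. So for almost every $\theta$ each $\nu_E$ has a density $f_E$, and
\[
\int\!\!\int\sum_Ef_E(y)^2\,dy\,d\PP\le C\delta_n\longrightarrow0.
\]
The sum $f=\sum_Ef_E$ does not depend on $n$. Under the restricted measure, $f_E(y)/f(y)$ is the conditional probability of $E$ given $Y=y$. If $\alpha(y)$ is the mass of the largest atom of the corresponding conditional law of $w_0$, then $\sum_Ef_E^2\ge\alpha^2f^2$ for every $n$. Hence $\alpha f=0$ almost everywhere. Letting $n_0\to\infty$ proves the first two assertions.

For the last one put $V(w)=(\theta(w),\theta(Sw),\ldots,\theta(S^dw))\in\R^{p(d+1)}$. Fix an orbit $\omega$ with distinct points. For $\delta>0$ let $W_\delta$ be the set of $w'\in\supp\mu$ with $|S^iw'-w_j|\ge\delta$ for all $0\le i,j\le d$. The set $V(W_\delta)$ is a Lipschitz image of a subset of a $d$-manifold, so it has volume zero. Small constant bumps at $w_0,\ldots,w_d$ move $V(w_0)$ uniformly over a cube and leave $V(W_\delta)$ fixed. So for almost every $(\theta,\omega)$, a point $w'\in\supp\mu$ with $V(w')=V(w_0)$ satisfies $S^iw'=w_j$ for some $0\le i,j\le d$. Only countably many such $w'$ lie in the set where $DS^d$ is invertible, and that set has full measure.

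If an exact readout existed, $Y$ would determine $V(w_0)$. The conditional law of $w_0$ given $Y$ would then be carried by a countable set, although it has no atoms. $\blacksquare$

\section{Worked Examples}

{\bf Interval maps.} Let $d=1$, and let $\mu$ be absolutely continuous with exponent $\chi$. For scalar input, \eqref{eq_sign} and Theorems~\ref{Thm_Embed} and~\ref{Thm_No} show that a single state has an exact readout if
\[
|\lambda_1|+\cdots+|\lambda_{N-1}|>\chi,
\]
and has none if the inequality is reversed. For an SI-invertible $g$, the pair of states already gives an almost sure causal embedding if $|\lambda_1|+\cdots+|\lambda_N|>\chi$.

Table~\ref{Table_N} treats the full logistic map, for which $\chi=\log2$. The reservoir is $g(u,x)=\gamma Bx+Au$ with $B$ orthogonal and (G3) satisfied, so that all $\lambda_i$ equal $\log\gamma$. The entries come from the formula and are not simulations.

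\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\gamma$ & $1+\chi/|\log\gamma|$ & No exact readout & Almost sure causal embedding\\
\hline\hline
0.9 & 7.58 & $N\le7$ & $N\ge8$\\
0.99 & 69.97 & $N\le69$ & $N\ge70$\\
0.999 & 693.80 & $N\le693$ & $N\ge694$\\
\hline
\end{tabular}
\caption{Neurons needed to forecast almost every scalar observation of the full logistic map from a single reservoir state.}
\label{Table_N}
\end{table}

{\bf Leaky networks.} Taking $t=1/|\log\gamma|$ in \eqref{eq_D} shows that a single state gives an almost sure causal embedding whenever
\[
N>d+\frac{\sum_i\chi_i^+}{|\log\gamma|}.
\]
This does not use (KY). Conversely, the network \eqref{eq_RNN} with $a<1/2$ has $\lambda_N\ge\log(1-2a)$. So under (KY) its state has no exact readout if $N<1+\chi_1/|\log(1-2a)|$, for almost every observation. Here $\gamma$ may be taken to be $1-a(1-\|B\|)$. Thus, when $\|B\|$ stays away from $1$, the number of neurons required is of the exact order $1/a$ as $a\to0$.

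\section{Conclusions}

A reservoir stores the remote past of a chaotic input whether or not the forecast needs it, and this stored past occupies dimensions. We have shown that the Kaplan--Yorke formula counts them exactly, and that an exact readout exists or fails to exist according as the readout sees more or fewer variables than this count. The criterion involves only Lyapunov exponents. It gives a sharp, almost sure answer to the question in \cite{MCS} about sequential input, and it includes non-invertible systems.

The results have limits. The readout in Theorem~\ref{Thm_Embed} is Borel, and we claim neither its continuity nor the stability of the autonomous run. Theorem~\ref{Thm_No} excludes zero error but does not bound the error from below. The case $M=D$ is not decided. Finally, Theorem~\ref{Thm_KY} transfers the Kaplan--Yorke formula from the underlying system to the reservoir, and does not prove it for the underlying system.

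\section{Appendix: Recurrence and Volume Estimates}

{\bf Proof of Lemma~\ref{Lem_Rec}.} Partition $\supp\mu$ by a cubical grid so fine that the itinerary process has entropy $h>0$. For almost every translate of the grid, the logarithm of the distance to its faces is $\mu$-integrable, by Fubini's theorem. For such a translate, $w_j$ almost surely stays at distance $e^{-o(|j|)}$ from the faces.

Let $R_m$ be the first time at which the initial block of length $m$ of the itinerary reappears. The theorem of Ornstein and Weiss \cite{OW} states that $m^{-1}\log R_m\to h$ almost surely. So there are $m_0$ and a set $G_0$ of positive measure on which $R_m\ge e^{hm/2}$ for all $m\ge m_0$. By the ergodic theorem, the gaps between the visits to $G_0$ during $[-2n,2n]$ are $o(n)$.

Let $0<\eps<1$, and suppose that $|w_i-w_j|\le e^{-\eps n}$ with $-n\le i<j\le n$ and $n$ large. Then the itineraries of $w_i$ and $w_j$ agree for $2m$ steps, where $m=\lfloor\eps n/(4\log\Lambda)\rfloor$. Some $i'\in[i,i+m]$ has $w_{i'}\in G_0$. At that point $R_m\le j-i\le2n$, which is impossible for large $n$. $\blacksquare$

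{\bf Proof of Lemma~\ref{Lem_Tube}.} The case $k=0$ is clear. We use exponential charts centered at the points $z_j$. Fix $\delta>0$ much smaller than $\eps/R$ and than the gaps between distinct exponents. The Oseledets--Pesin reduction theorem \cite[Theorem S.2.10]{KM} gives linear coordinates at time $j$ in which the derivatives along the trajectory are block diagonal, with the block of the exponent $\xi$ having singular values in $[e^{\xi-\delta},e^{\xi+\delta}]$. The coordinate changes and their inverses have norms $e^{o(|j|)}$.

For $|j|\le Rn$ the maps thus have $C^2$ norm $e^{o(n)}$ in these coordinates. Cut off their nonlinear parts between the radii $e^{-\eps n/4}$ and $2e^{-\eps n/4}$. The resulting maps of $\R^q$ fix $0$ and differ from their linear parts by $o(1)$ in $C^1$. They agree with the original maps along the trajectories in the tube.

Write $v=(v^+,v^-)$, where $v^+$ collects the $q_+$ coordinates with $\ell+\xi_ik>0$, and $v^-$ collects the other $q_-$. The cone $|v^-|\le|v^+|$ is forward invariant, both for trajectories and for tangent vectors. So each plane $\{v^-=\text{const}\}$ is carried to $1$-Lipschitz graphs over the $v^+$-space. On such a plane the map $v^+_{-k}\mapsto v_0^+$ is a diffeomorphism with Jacobian $\exp(k\sum_+\xi_i+O(\delta k))$ in absolute value. Consequently
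\begin{equation}\label{eq_box}
\vol\{v_{-k}:|v_{-k}^-|\le r_-,\ |v_0^+|\le r_+\}=r_-^{q_-}r_+^{q_+}\exp\Big(-k\sum\nolimits_+\xi_i+O(\delta k+1)\Big).
\end{equation}
The tube lies in this set for $r_-=1$ and $r_+=e^{-\ell+o(n)}$. This gives the upper bound.

For the lower bound use the norm $|v|=\max\{|v^+|,|v^-|\}$. While a trajectory is outside the cone, $|v^-|$ is multiplied at each step by at most $e^{-\ell/k+2\delta}$. Once it is inside, $|v^+|$ is multiplied by at least $e^{-\ell/k-2\delta}$. Hence for $0\le j\le k$,
\[
|v_{-j}|\le e^{2\delta k}\max\big\{e^{-\ell(k-j)/k}|v^-_{-k}|,\ e^{\ell j/k}|v_0^+|\big\}.
\]
So for large $n$ the set in \eqref{eq_box} lies in the tube when $r_-=\rho e^{-3\delta Rn}$ and $r_+=r_-e^{-\ell}$. Since $\rho\ge e^{-2\eps n}$ and $\delta R$ is small compared with $\eps$, the lower bound follows. $\blacksquare$

{\bf Proof of Lemma~\ref{Lem_Sub}.} Cut the box into $C\eta^{-q}$ boxes on each of which $D\Psi$ varies by at most $\eta/2$. Take one that contains a point of $Z_\eta$, and let $\Pi$ be the orthogonal complement of $\ker D\Psi$ at that point. On each section of this box parallel to $\Pi$, the map $\Psi$ multiplies distances by at least $\eta/2$. So $\Psi^{-1}T$ meets the section in $b$-dimensional volume at most $(2/\eta)^b\vol T$. Integrate over the sections and sum over the boxes. $\blacksquare$

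\end{document}
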